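# The Restricted Isometry Threshold for Sparse Signal Recovery Using gOMP Assisted mOLS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The m²OLS algorithm of Mukhopadhyay, Satpathi and Chakraborty preselects $N$ columns by correlation and keeps $L$ of them by the orthogonal least squares rule. Its authors proved that it recovers $K$-sparse signals in $K$ iterations if $\delta_{LK+N}<\sqrt L/(\sqrt{K+L}+\sqrt L)$. We relax this condition for all $K,L,N$. We then show that $\delta_{LK+1}\le 1-(8/L)^{2/5}$ suffices, whatever $K$ and $N$ are. Our main result is the exact asymptotic form of the best possible bound $\delta^*$ as $L\to\infty$, uniformly in $K\ge L$ and $N\ge L$. The gap $1-\delta^*$ is asymptotic to $(8L)^{-1/2}$ if $N=L+1$, to $\frac12\sqrt{(N-L)/L}$ if $2\le N-L\le L^{1/5}$, and to $\frac12(4/L)^{2/5}$ if $N-L\gg L^{1/5}$. The transition between the last two regimes is given explicitly.

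**Index Terms**—Compressive sensing, gOMP, mOLS, m²OLS, restricted isometry property

## I. INTRODUCTION

Compressive sensing seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from the measurements
$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n},\quad m<n.$$
Recovery guarantees are commonly stated through the restricted isometry constant $\delta_s$. This is the least $\delta\ge0$ such that
$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2$$
for all $s$-sparse $u$.

### A. Greedy approaches

Generalized orthogonal matching pursuit (gOMP) [1] adds in each iteration the $L$ columns most correlated with the residual. Multiple orthogonal least squares (mOLS) [2] adds the $L$ columns that individually reduce the residual most. Mukhopadhyay, Satpathi and Chakraborty [3] proposed m²OLS, which applies the mOLS rule only to the $N$ most correlated columns. It is gOMP for $N=L$ and mOLS for $N=n$. For unit-norm columns and $L\le K$, they proved recovery in $K$ iterations under
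$$\delta_{LK+N}<\frac{\sqrt L}{\sqrt{K+L}+\sqrt L}.\tag{1}$$
A later version [4] lowered the order to $LK+N-L+1$. Li, Chen and Wen [5] gave conditions under which m²OLS finds a correct index in every iteration in the presence of noise.

More is known at the two extremes of $N$. For gOMP, $\delta_{LK+1}<\sqrt{L/(K+L)}$ suffices, and this is sharp for success of the first iteration [6], [7]. For mOLS, Kim and Shim [8] obtained $\delta_{LK-L+2}<\sqrt{L/(K+2L-1)}$. For mOLS with $L=1$, a nearly optimal condition is in [9] and the optimal one is in [10].

Bounds independent of $K$ come from tracking the residual energy and tolerating unsuccessful iterations, as in Zhang's analysis of OMP [11]. For $L\ge8$, $K$ iterations suffice for gOMP if $\delta_{(L+1)K}\le1/8$ [12] (see also [13]), and for mOLS if $\delta_{\lfloor7.8K\rfloor}\le0.155$ [14]. These results do not determine how large the constant may be, or how the answer depends on $N$.

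### B. Contributions of this paper

Let $d=N-L$ be the number of preselected indices discarded in each iteration.

- Theorem 4.1 improves (1), and the bound of [4], for all $K,L,N$. It uses order $LK+1$, which does not involve $N$.
- Theorem 4.2 gives explicit bounds that do not depend on $K$ and tend to $1$ as $L$ grows. For example, $\delta_{LK+1}\le0.63$ suffices when $L=100$. The constant exceeds that of [14] from $L=13$ on, although [14] uses a lower order.
- Theorem 5.1, the main result, determines the best possible bound $\delta^*$ on $\delta_{LK+1}$, including the leading constant of $1-\delta^*$. Table I lists its regimes. Discarding even one index changes the exponent, and the threshold of mOLS is reached once $d\gg L^{1/5}$.

**TABLE I: The threshold as $L\to\infty$**

| $d=N-L$ | $1-\delta^*$ is asymptotic to |
|---|---|
| $0$ (gOMP) | $\frac12(4/L)^{2/3}$ |
| $1$ | $(8L)^{-1/2}$ |
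| $2\le d\le L^{1/5}$ | $\frac12\sqrt{d/L}$ |
| $d/L^{1/5}\to\infty$ (including mOLS) | $\frac12(4/L)^{2/5}$ |

## II. PRELIMINARIES

### A. Notation

- As in [3], the columns $\phi_i$ of $\Phi$ have unit norm. Unmarked norms are Euclidean or operator norms.
- $T$ is the support of $x$, and $x_S$, $\Phi_S$ are restrictions to an index set $S$.
- $P_S^\perp$ is the projection onto the orthogonal complement of $\operatorname{span}(\Phi_S)$.
- $\delta<1$ is an upper bound for $\delta_{LK+1}$, and $\alpha=1-\delta$, $\beta=1+\delta$, $\nu=\alpha\beta$.

### B. Lemmas

**Lemma 2.1.** *The Gram matrix $G$ of at most $LK+1$ columns satisfies $G^2\preceq2G-\nu I$. If $|S|\le LK$ and $i\notin S$, then $\nu\le\|P_S^\perp\phi_i\|^2\le1$.*

*Proof:* The first claim is $(G-\alpha I)(\beta I-G)\succeq0$. It gives $\nu G^{-1}\preceq2I-G$. For the Gram matrix of $S\cup\{i\}$ we obtain $\|P_S^\perp\phi_i\|^{-2}=(G^{-1})_{ii}\le1/\nu$, which is [9, Lemma 3]. ∎

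**Lemma 2.2.** *Let $|T\cup S|\le LK+1$ and $r=P_S^\perp y$. Then $r=\Phi u$, where $u$ is supported on $T\cup S$ and equals $x$ on $T\setminus S$. Moreover,*
$$\|r\|^2=\sum_{i\in T\setminus S}x_i\langle\phi_i,r\rangle\ \ge\ \alpha\|x_{T\setminus S}\|^2 .$$

*Proof:* Use $y-r\in\operatorname{span}(\Phi_S)$, $\Phi_S^{\mathsf T}r=0$ and $\|\Phi u\|^2\ge\alpha\|u\|^2$. ∎

## III. THE m²OLS ALGORITHM

**TABLE II: m²OLS [3]**

| Step | Operation |
|---|---|
| Initialize | $T^0=\emptyset$, $r^0=y$. Repeat the next three steps for $k=1,\dots,K$, stopping if the residual is zero. |
| Preselect | $S^k$ holds the indices of the $N$ largest absolute entries of $\Phi^{\mathsf T}r^{k-1}$. |
| Identify | $h^k$ holds the $L$ indices $i\in S^k$ with the smallest $\lVert P^\perp_{T^{k-1}\cup\{i\}}y\rVert$. |
| Update | $T^k=T^{k-1}\cup h^k$ and $r^k=P^\perp_{T^k}y$. |
| Output | Keep the $K$ largest absolute entries of the least squares solution on the final $T^k$. |

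Our results hold for every way of breaking ties. If $\delta_{LK+1}<1$, recovery is exact if and only if the final set contains $T$.

In iteration $k$, let $g=\Phi^{\mathsf T}r^{k-1}$. The *score* of $i\notin T^{k-1}$ is $s_i=|g_i|/\|P^\perp_{T^{k-1}}\phi_i\|$, and indices in $T^{k-1}$ have score $0$. Adding $i$ alone lowers the squared residual norm by $s_i^2$. Hence $h^k$ consists of the $L$ highest scores in $S^k$ [2], [3].

## IV. SIGNAL RECOVERY USING m²OLS: EXPLICIT CONDITIONS

**Lemma 4.1.** *In iteration $k\le K$, put $\gamma=\min_{i\in h^k}|g_i|$ and $\Delta=\|r^{k-1}\|^2-\|r^k\|^2$. Then*

1. *$|g_i|\le\gamma\le\sqrt{2\Delta/L}$ for $i\notin S^k$;*
2. *$|g_i|\le s_i\le\gamma/\sqrt\nu\le\sqrt{\Delta/(L\alpha)}$ for the $d$ indices $i\in S^k\setminus h^k$;*
3. *$|g_i|\le\sqrt\Delta$ for $i\in h^k$.*

*Proof:* Lemma 2.1 gives $\sqrt\nu\,s_i\le|g_i|\le s_i$ for all $i$. The comparisons with $\gamma$ now follow from the two selection rules. Also $g_{h^k}=\Phi_{h^k}^{\mathsf T}(r^{k-1}-r^k)$ and $\|r^{k-1}-r^k\|^2=\Delta$. This gives $L\gamma^2\le\beta\Delta$ and part 3. ∎

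### A. Success at every iteration

**Theorem 4.1.** *m²OLS recovers every $K$-sparse vector within $K$ iterations if*
$$\delta^2\max\Big\{K,\ K-1+\min(d,K-1)\frac{\delta^2}{1-\delta^2}\Big\}<L(1-\delta^2).\tag{2}$$

*Proof:* Suppose that each iteration before the $k$th adds an index of $T$, that $R=T\setminus T^{k-1}$ is nonempty, and that $h^k\cap R=\emptyset$. Then $|T\cup T^k|\le Lk+K-k+1\le LK+1$. Let $G$ be the Gram matrix of this set, $E=\|r^{k-1}\|^2$ and $X=\|x_R\|^2$. Write $r^{k-1}=\Phi u$ as in Lemma 2.2. Then
$$\|g_R\|^2+L\gamma^2\le\|Gu\|^2\le2E-\nu X\le\frac{E^2}{\nu X}\le\frac{\|g_R\|^2}{\nu},$$
as in the usual proof of the Kantorovich inequality. Thus $L\nu\gamma^2\le\delta^2\|g_R\|^2$.

For $k=1$, scores equal absolute correlations, so $\|g_R\|^2\le K\gamma^2$. For $k>1$, Lemma 4.1 gives $\|g_R\|^2\le\big(K-1+\min(d,K-1)\delta^2/\nu\big)\gamma^2$. Since $g_R\ne0$, both cases contradict (2). ∎

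Condition (2) holds for every $N$ if $\delta<\sqrt{L/(K+2L-1)}$, which is a weaker requirement than (1). If $d\le K/L$ or $L=1$, it holds for $\delta<\sqrt{L/(K+L)}$.

### B. The structure of a failed run

Let $L\ge2$ and suppose that $T\not\subset T^K$. If the algorithm stops early, keep $T^k$ constant from then on.

Let $k_0$ be the last maximizer of $|T\cap T^k|-k$ over $0\le k\le K$, and let $M=|T\setminus T^{k_0}|\ge1$. The maximum is nonnegative, so $k_0+M\le K$. We call iteration $k_0+j$ *step $j$* and write
$$r_j=r^{k_0+j},\qquad E_j=\|r_j\|^2,\qquad \Delta_j=E_{j-1}-E_j,$$
$$R_j=T\setminus T^{k_0+j},\qquad X_j=\|x_{R_j}\|^2,\qquad \ell_j=\|x_{R_j}\|_1.$$
Let $m_j$ be the number of indices of $T$ added in step $j$. By the choice of $k_0$,
$$b_j:=j-1-(m_1+\dots+m_j)\ge0\qquad(1\le j\le M).$$
In particular $m_1=b_1=0$, and $|R_j|=M-j+1+b_j\ge1$.

Let $J$ be the first $j\ge1$ with $|R_j|\le2+2b_j$, that is, with $b_j\ge M-j-1$. Then $J\le M$. We claim that $|R_J|\le2(M-J)+1$. For $J=1$ this is clear. For $J\ge2$ it follows from $b_{J-1}\le M-J-1$ and $R_J\subset R_{J-1}$. Therefore
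$$|T\cup T^{k_0+J}|\le L(k_0+J)+2(M-J)+1\le LK+1.$$
By Lemma 2.2, $E_j\ge\alpha X_j>0$ for $j\le J$. In particular, all these steps are executed.

Suppose $1\le j\le J$ and $m_j\le1$. Let $\xi_j$ be the magnitude of the entry of $x$ found in step $j$, or $0$ if there is none. Apply Lemma 4.1 to $E_{j-1}=\sum_{i\in R_{j-1}}x_ig_i$. This gives
$$E_{j-1}\le\sqrt{\Delta_j}\,\big(\xi_j+p\,\ell_j+q\sqrt{E_j}\big)\tag{3}$$
for each of the choices
$$\text{(A)}\quad p=(L\alpha)^{-1/2},\ q=0;\qquad\qquad\text{(B)}\quad p=\sqrt{2/L},\ q=\alpha^{-1}\sqrt{d/L}.$$
For (B) we used that the discarded entries have $\ell_1$ norm at most $\sqrt{dX_j}\le\sqrt{dE_j/\alpha}$.

The next lemma says that a run can find correct indices this slowly only if the missing part of $x$ is concentrated on few entries.

**Lemma 4.2.** *Take choice (A) or (B), and put $P=p/\sqrt\alpha$. Suppose that $H\ge2$ satisfies*
$$\sqrt8\,P+\frac{2q}{\sqrt H}\le1,\qquad\frac4{H\sqrt\alpha}+2P+q\sqrt{\frac2H}\le1.\tag{4}$$
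*Then $\ell_j^2\le2(H+2b_j)E_j/\alpha$ for $1\le j\le J$.*

*Proof:* See Appendix A. ∎

**Theorem 4.2.** *m²OLS recovers every $K$-sparse vector within $K$ iterations if*
$$\delta_{LK+1}\le1-(8/L)^{2/5}\qquad\text{or}\qquad\delta_{LK+1}<1-\max\big\{16L^{-2/3},\sqrt{d/L}\big\}.$$

*Proof:* Take $\delta=\delta_{LK+1}$. Either condition forces $L\ge8$. Suppose that a run fails and (4) holds. Then (3) for $j=1$, Lemma 4.2 and $\sqrt{\Delta_1E_1}\le E_0/2$ give
$$P\sqrt{2H}+q\ge2.\tag{5}$$

Under the first condition, use (A) and $H=14/\sqrt\alpha$. Then $P^2\le\sqrt\alpha/8$, so (4) holds and $P\sqrt{2H}\le\sqrt{7/2}$.

Under the second, use (B) and $H=16/\sqrt\alpha$. Then $P^2<\sqrt\alpha/32$ and $q<1$, so (4) holds and $P\sqrt{2H}<1$.

Both cases contradict (5). ∎

## V. SIGNAL RECOVERY USING m²OLS: THE EXACT THRESHOLD

Let $\delta^*(K,L,N)$ be the supremum of the numbers $\delta$ such that m²OLS recovers every $K$-sparse vector within $K$ iterations for every $\Phi$ with unit columns and $\delta_{LK+1}\le\delta$. Define
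$$f(\sigma)=\begin{cases}\sqrt\sigma,&0\le\sigma\le1,\\2-e^{(1-\sigma)/2},&\sigma\ge1,\end{cases}\qquad\Lambda_d(\omega)=\begin{cases}4\omega^3,&d=0,\\\omega^4/2,&d=1,\\\omega^5f(d/\omega)^2,&d\ge2.\end{cases}$$
The function $f$ is increasing and concave. Hence $\Lambda_d(\omega)/\omega^3$ is nondecreasing and $\Lambda_d(\omega)/\omega^5$ is nonincreasing. Also $\omega^3\le\Lambda_d(\omega)\le4\omega^5$ for $\omega\ge2$.

**Theorem 5.1.** *Let $\omega_0$ be the solution of $\Lambda_{N-L}(\omega_0)=L$. As $L\to\infty$, uniformly in $K\ge L$ and $N\ge L$,*
$$1-\delta^*(K,L,N)=\frac{1+o(1)}{2\omega_0^2}.$$
*The same holds if the order $LK+1$ is replaced by any larger order, such as $LK+N$.*

The function $f$ comes from the following inequality. Its hypothesis has the form of Muckenhoupt's condition for weighted Hardy inequalities [15].

**Lemma 5.1.** *Let $z_1,z_2,\dots$ be finitely many positive numbers such that, for every $i$,*
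$$\Big(\sum_{l\ge i}z_l^2\Big)\Big(1+\sum_{l\le i}z_l^{-2}\Big)\le\omega^2 .$$
*Then any sum of at most $d$ of them is at most $\omega^{3/2}f(d/\omega)$.*

*Proof:* See Appendix A. ∎

### A. Proof of Theorem 5.1: sufficiency

Fix $\varepsilon>0$. Suppose there is a sequence of failed runs with $L\to\infty$ and $\alpha=(1+\varepsilon)/(2\omega_0^2)$. Put $\omega=(2\alpha)^{-1/2}$ and $\Lambda=\Lambda_d(\omega)$. Then $\omega\to\infty$ and $L\ge(1+\varepsilon)^{3/2}\Lambda$. We obtain a contradiction by proving
$$1\le\sqrt{\Lambda/L}+o(1).\tag{6}$$

Use the notation of Section IV-B, and scale $x$ so that $E_0=1$. Take choice (B) if $d\le\omega$, and choice (A) otherwise. Since $L\ge\Lambda$, we have $p^2\le2\omega^{-3}$, $P^2\le4/\omega$ and $q^2\le8$. Thus (4) eventually holds with $H=12\omega$, and
$$\ell_j^2\le4\omega^2(12\omega+2b_j)E_j,\qquad X_j\le2\omega^2E_j\qquad(1\le j\le J).\tag{7}$$
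When $q=0$, the bound on $\ell_1$ can be made sharp.

**Lemma 5.2.** *If $d=0$ or $d>\omega$ along the sequence, then, uniformly over $D\subset R_0$,*
$$\|x_D\|_1\le\omega^{3/2}\big(\sqrt{2E_1}\,f(|D|/\omega)+o(1)\big).$$

*Proof:* See Appendix A. ∎

Let $D$ be the set of indices of $R_0$ that are preselected and discarded in step 1, so $|D|\le d$. Since $m_1=0$, Lemma 4.1 gives
$$1\le\sqrt{2\Delta_1/L}\;(\ell_1+\omega A),\qquad A=\sum_{i\in D}|x_i|\,\|P^\perp_{T^{k_0}}\phi_i\|.$$
As $2\sqrt{\Delta_1E_1}\le1$, inequality (6) will follow from
$$\ell_1+\omega A\le\sqrt{2E_1\Lambda}+o(\sqrt\Lambda).\tag{8}$$
If $d\ge1$, then $\Lambda\ge\omega^4/2$, and so $\ell_1=o(\sqrt\Lambda)$ by (7). After passing to a subsequence, one of the following cases holds throughout.

*1) $d=0$:* Here $A=0$. Apply Lemma 5.2 to all of $R_0$ and use $f\le2$.

*2) $d=1$:* We may assume $D=\{i\}$. Put $\theta=x_i^2/X_0$, and write the vector $x_{\{i\}}$ as $\theta x_{R_0}+v$. Then $\|v\|^2=\theta(1-\theta)X_0\le X_0/4$. The map $P^\perp_{T^{k_0}}\Phi$ sends $x_{R_0}$ to $r_0$, and $X_0=X_1$. Hence $A\le1+\sqrt{X_1/2}\le1+\omega\sqrt{E_1}$.

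*3) $2\le d\le\omega$:* Here $\Lambda=d\omega^4$ and $A\le\sqrt{dX_1}\le\omega\sqrt{2dE_1}$.

*4) $d>\omega$:* Apply Lemma 5.2 to $D$ and use $A\le\|x_D\|_1$.

Each case gives (8). This proves sufficiency at order $LK+1$, and hence at all larger orders.

### B. Proof of Theorem 5.1: necessity

Fix $\varepsilon\in(0,1)$ and a sequence of triples $(K,L,N)$ with $K,N\ge L\to\infty$. Put $\omega=(1+\varepsilon)\omega_0$ and $\Lambda=\Lambda_d(\omega)$. Then
$$(1+\varepsilon)^3L\le\Lambda\le(1+\varepsilon)^5L,\qquad 1/L=O(\omega^{-3}).$$
It suffices to construct, along a subsequence, failed runs with isometry constant at most $1-(1-\varepsilon)/(2\omega^2)$. We may assume one of two cases:

- *Case I:* $d=0$ throughout, or $d\to\infty$.
- *Case II:* $d\ge1$ is constant.

Our run will have one iteration that finds no correct index, while every other iteration finds exactly one. Fix $\theta>0$, small in terms of $\varepsilon$. Implied constants may depend on $\varepsilon$ and $\theta$, and in Case II on $d$. Symbols introduced below are local to this subsection.

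#### 1) Coefficients and residual energies

We choose an integer $M=O(\omega)$, positive numbers $x_1,\dots,x_M$, and energies
$$2=E_0>1=E_1>\dots>E_M>E_{M+1}=0.$$
Write $I_t=(E_{t+1},E_t]$. We also choose a partition of $\{1,\dots,M\}$ into consecutive blocks, a subset $D$, an $M\times M$ matrix $W\succeq0$, and positive numbers $c_0,\dots,c_{M-1}$ with $c_0=\sqrt{2-\theta}$.

*Case I.* Let $M=\lfloor\omega/\theta\rfloor$ if $d=0$, and $M=\min(d,\lfloor\omega/\theta\rfloor)$ otherwise. Then $M\to\infty$. Put $\sigma=M/\omega$. On $[0,\sigma]$ let $\psi=\sigma^{-1/2}$ if $\sigma\le1$, and $\psi(s)=e^{-\min(s,\sigma-1)/2}$ if $\sigma>1$. Direct integration gives
$$\int_0^\sigma\psi=f(\sigma),\qquad\Big(\int_s^\sigma\psi^2\Big)\Big(1+\int_0^s\psi^{-2}\Big)\le1.$$
Set
$$x_t=\sqrt{2\omega}\,\psi(t/\omega),\qquad\frac1{E_{t+1}}=\frac1{E_t}+\frac2{x_t^2}\quad(1\le t<M).$$
Then $x_t^2\asymp\omega^2/M$ and $E_t\asymp1$ for $1\le t\le M$. For $1\le t<M$ we have $|I_t|=2E_tE_{t+1}/x_t^2\asymp M/\omega^2$, and the ratios $x_{t+1}/x_t$ and $E_{t+1}/E_t$ tend to $1$ uniformly. Since $\psi$ is nonincreasing, comparing sums with integrals gives $\sum_{i>t}x_i^2\le2\omega^2E_t$.

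Take a fixed number of nearly equal blocks, large enough that $\|x_{\mathcal B}\|^2\le2\theta\omega^2E_M$ for each block $\mathcal B$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $x_{\mathcal B}$. Its diagonal entries are $O(1/M)$. Put
$$W=\theta(I-\Pi),\qquad D=\{2,\dots,M-1\},\qquad c_t=(2-t/M)M^{1/4}/\omega\quad(t\ge1).$$
Then $\|x_D\|_1^2=(2+o(1))\omega^3f(\sigma)^2$.

*Case II.* We take $x=\sqrt2\,\omega\psi$, where $\psi\in\mathbb R^M$ is a fixed positive unit vector. The matrix $W$ is fixed, has unit diagonal, and satisfies $W\psi=0$ and $\|W\|<2$.

- For $d\ge3$, let $M=d$ and $D=\{1,\dots,d\}$. Let $\psi$ be constant and $W=\frac d{d-1}(I-\psi\psi^{\mathsf T})$.
- For $d\le2$, let $M=3$ and $\psi\propto(1,1,\tau)$ with $0<\tau<\sqrt2$. Let $W$ be the Gram matrix of $(\pm\sqrt{1-\tau^2/4},-\tau/2)$ and $(0,1)$. Its nonzero eigenvalues are $2-\tau^2/2$ and $1+\tau^2/2$. For $d=2$, take $D=\{1,2\}$ and $\tau$ near $0$. For $d=1$, take $D=\{3\}$ and $\tau$ near $\sqrt2$.

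In this way $\|\psi_D\|_1^2\ge(1-\theta)\Lambda/\omega^4$. Use a single block, and put $E_t=1-(t-1)/\omega$ for $1\le t\le M$ and $c_t=(2-t/M)\omega^{-3/4}$ for $1\le t<M$.

*Common properties.* In both cases $W$ annihilates every $x_{\mathcal B}$, and $|D|\le d$ if $d\ge1$. Using $f(1/\theta)\ge2(1-\theta)$, the number $\gamma=2/\|x_D\|_1$ satisfies
$$\gamma^2\le\frac{2+o(1)}{(1-\theta)^2\Lambda}\times\begin{cases}1,&d=0,\\\omega^2,&d\ge1.\end{cases}\tag{9}$$
Uniformly for $1\le t<M$,
$$c_t^2=o(|I_t|),\qquad1/c_t=o(\omega).\tag{10}$$
For $t$ in the block $\{t_0,\dots,t_1\}$, define the interval
$$Q_t=\frac1{2(1+\theta)\omega^2}\Big(\sum_{i>t_1}x_i^2,\ \sum_{i\ge t_0}x_i^2\Big].$$
Our choices give $Q_t\subset(0,E_t]$ and $|Q_t|\asymp1$. Different blocks have disjoint intervals.

#### 2) A model for the residuals

Let $\mathcal F\subset L^2(0,2]$ consist of the functions that are constant on each $I_t$. For $0\le s,t\le M$, put $r_s=\mathbf 1_{(0,E_s]}$ and $e_t=\mathbf 1_{I_t}/|I_t|$. Define
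$$v_t=\frac{E_t}{x_t}(e_t-e_{t-1})+\gamma\mathbf 1_{t\in D}\,e_0\quad(1\le t\le M),\qquad w_t=c_te_t\quad(0\le t<M).$$
Then
$$\langle v_t,r_s\rangle=\frac{E_t}{x_t}\mathbf 1_{s=t}+\gamma\mathbf 1_{s=0,\,t\in D},\qquad\langle w_t,r_s\rangle=c_t\mathbf 1_{t\ge s}.\tag{11}$$
Let $V:\mathbb R^{2M}\to\mathcal F$ have the columns $v_t$ and $w_t$. We call the corresponding coordinates *true* and *auxiliary*.

For $z\in\mathcal F$, let $\mu_t$ be the mean of $z$ over $Q_t$. Expanding in the basis $e_t$ gives $z=\sum_{t=1}^Mx_t\mu_tv_t+\sum_{t=0}^{M-1}\lambda_te_t$, where
$$\lambda_0=\int_{I_0}z+\mu_1-\gamma\sum_{t\in D}x_t\mu_t,\qquad\lambda_t=\int_{I_t}z-E_t\mu_t+E_{t+1}\mu_{t+1}\quad(1\le t<M).$$
No multiple of $e_M$ remains, because $Q_M\subset I_M$.

Define $Uz\in\mathbb R^{2M}$ by its true part $U_1z=(x_t\mu_t)_t$ and its auxiliary part $U_2z=(\lambda_t/c_t)_t$. Then $VU=I$. Extending $W$ by zero to the auxiliary coordinates, we also have $WU=0$. Substituting $z=r_s$ shows:
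$$u_s:=Ur_s\ \text{ has true coordinate }x_t\text{ and auxiliary coordinate }0\text{ at every }t\ge s.\tag{12}$$

We claim that
$$\|U\|^2\le(2+2\theta+o(1))\,\omega^2,\qquad\|V\|=O(1),\qquad\|UV\|=o(\omega).\tag{13}$$

*Bound on $U$.* The Cauchy–Schwarz inequality on the disjoint intervals $Q_t$ gives $\|U_1\|^2\le2(1+\theta)\omega^2$. If $t$ and $t+1$ lie in one block, then $\lambda_t=\int_{I_t}z-|I_t|\mu_t$, and the squares of these terms sum to $O(\|z\|^2)$. There are boundedly many other $\lambda_t$, each $O(\|z\|)$. Thus $\|U_2\|=o(\omega)$ by (10).

*Bound on $V$.* Let $\Gamma$ be the Gram matrix of the $v_t$ with their $e_0$ components removed. The removed components have total squared norm $o(1)$. The $w_t$ with $t\ge1$ are orthogonal and have norm $o(1)$.

In Case II, $\Gamma=o(1)$. In Case I, $\Gamma$ is tridiagonal and positive semidefinite. Conjugating it by alternating signs shows that $\Gamma\preceq2\operatorname{diag}\Gamma$. The formula for $|I_t|$ gives $\Gamma_{tt}=1+o(1)$ for $t\in D$, and $\Gamma_{tt}=\frac12+o(1)$ for $t=1,M$. In both cases, in operator norm,
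$$V^*V=\Gamma\oplus(2-\theta)\oplus0+o(1),\tag{14}$$
where the middle entry belongs to $w_0$.

*Bound on $UV$.* It remains to bound $U_1V$. We have $U_1e_0=0$. In Case II the rest of $V$ is $o(1)$, so the bound follows. In Case I the auxiliary columns contribute $o(\omega)$ for the same reason. The entry of $U_1V$ in row $i$ and true column $t$ is
$$\frac{x_iE_t}{x_t|Q_i|}\left(\frac{|Q_i\cap I_t|}{|I_t|}-\frac{|Q_i\cap I_{t-1}|}{|I_{t-1}|}\right).$$
It is $O(1)$, and it vanishes unless an endpoint of $Q_i$ lies in the closure of $I_t\cup I_{t-1}$. Each row therefore has at most six nonzero entries, and this block has norm $O(\sqrt M)=o(\omega)$. This proves (13).

#### 3) A Gram matrix realizing the model

Put $a=1/(2(1+2\theta)\omega^2)$. By (13), $a\|U\|^2$ stays below a constant smaller than $1$. Define
$$G=aI+(V^*-aU)(I-aU^*U)^{-1}(V-aU^*)+W.$$
The first two terms are the classical formula for a symmetric matrix with a prescribed lower bound and a prescribed action on a subspace. See [16] for the use of such interpolation in worst-case analysis. From $VU=I$ and $WU=0$ we get
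$$G\succeq aI,\qquad GU=V^*.$$
We have $(I-aU^*U)^{-1}=I+aU^*(I-aUU^*)^{-1}U$ and $\|U(V-aU^*)\|=o(\omega)$. Hence $G=V^*V+W+o(1)$.

Rescale the true coordinates so that their diagonal entries become $1$, and call the result $\hat G$. In Case II these entries were $1+o(1)$. In Case I they were $\Gamma_{tt}+\theta+o(1)$, and $\Gamma+W\preceq2\operatorname{diag}\Gamma+\theta I$. By (14), there is a fixed $c>0$ such that eventually
$$\frac{a}{1+2\theta}I\preceq\hat G\preceq(2-c)I.\tag{15}$$

Let $B=G^{1/2}$, with true columns $y_t$ and auxiliary columns $y_t'$. Since $B^{\mathsf T}Bu_s=V^*r_s$, the inner products of $y_t$ and $y'_t$ with $Bu_s$ are exactly those in (11). Also $\|y_t\|\asymp1$ for all $t$, and $\|y_t\|\ge1-o(1)$ for $t\in D$.

#### 4) The sensing matrix

A *simplex of size $l$* will mean the projections of the standard basis of $\mathbb R^l$ onto the zero-sum hyperplane. Each simplex below lies in its own copy of that hyperplane. These copies are orthogonal to each other and to the range of $B$. The matrix $\Phi$ has the following columns.

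- **Core columns.** These are $y_t/\|y_t\|$ for $1\le t\le M$, with signal coefficients $x_t\|y_t\|$.
- **Batch $t$, for $1\le t<M$.** These are the $L-1$ columns $y_t'/\sqrt{L-1}+\kappa_t\pi_{t,i}$, where $(\pi_{t,i})_i$ is a simplex of size $L-1$.
- **Batch $0$.** These are the $L$ columns $y_0'/\sqrt L+\kappa_0\big(\chi\pi_i+\sqrt{1-\chi^2}\,\pi_i'\big)$. Here $\chi=1-1/(2\omega^2)$, and $(\pi_i)$, $(\pi_i')$ are two simplices of size $L$.
- **Group $l$, for $1\le l\le K-M$.** These are $o_l$ and the $L-1$ columns $\zeta o_l+\sqrt{1-\zeta^2}\,o_{l,i}$, where $\zeta=L^{-2}$. All the vectors $o_l,o_{l,i}$ are orthonormal. The $o_{1,i}$ form a basis of $\operatorname{span}(\pi_i)$, and the others are new orthogonal directions. Only $o_l$ has a nonzero signal coefficient, denoted $a_l$.

Note that $K-M\ge1$ eventually, since $K\ge L$ and $M=o(L)$. The factors $\kappa_t=1+O(1/L)$ are chosen to give unit norms. The signal has exactly $K$ nonzero entries.

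To find the spectrum, first set $\zeta=0$. Split the coefficients of each batch into their constant and zero-sum parts. Then $\Phi^{\mathsf T}\Phi$ becomes an orthogonal sum of $\hat G$, scalars $1$ and $\kappa_t^2$, and copies of
$$\begin{pmatrix}1&\kappa_0\chi\\\kappa_0\chi&\kappa_0^2\end{pmatrix}.$$
This last matrix has eigenvalues $1\pm\chi+O(1/L)$. Restoring $\zeta$ changes the eigenvalues by $O(L^{-3/2})$. Both errors are $o(\omega^{-2})$. By (15), for $\theta$ small enough,
$$\|\Phi^{\mathsf T}\Phi-I\|\le1-\frac{1-\varepsilon}{2\omega^2}.\tag{16}$$

Finally, append $n'$ orthonormal columns in new directions, together with their normalized sum. This ensures $m<n$ and $n\ge N$. The Gram matrix of any $s$ of these columns is within $\sqrt{s/n'}$ of the identity. So for any prescribed order $s$ and large $n'$, the bound (16) holds for $\delta_s$. The appended columns have zero correlation throughout the run.

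#### 5) The run

Choose $a_{K-M},\dots,a_1$ in this order so that $\zeta a_l>\|Bu_0+\sum_{l'>l}a_{l'}o_{l'}\|$. Once the groups before $l$ are selected, every column of group $l$ has correlation and score at least $\zeta a_l$. Every other column has correlation and score at most the norm on the right. Hence the first $K-M$ iterations select the groups in order and leave the residual $Bu_0$.

*The next iteration selects batch $0$.* By (11), its columns have squared correlation $(2-\theta)/L$. Their components along the $\pi_i$ have been projected out, so their squared scores are $(2-\theta+o(1))\omega^2/L$.

The core columns in $D$ have squared correlation and score at most $(1+o(1))\gamma^2$. All remaining columns have squared correlation and score $o(1/L)$. Now use (9) and $\Lambda\ge(1+\varepsilon)^3L$, with $\theta$ small.

- If $d=0$, batch $0$ has the $L$ strictly largest correlations.
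- If $d\ge1$, at most $|D|\le d$ other columns match or exceed its correlation. So all of batch $0$ is preselected, and it has the $L$ strictly largest scores.

*Each later iteration selects one core column.* Let $1\le s<M$, and suppose that the batches and core columns with index below $s$ have been selected. Each $y_t'$ lies in the span of its batch. By (12), $B(u_0-u_s)$ lies in the span of the selected columns. By (11), $Bu_s$ is orthogonal to that span. So the residual is $Bu_s$.

The only nonzero correlations belong to core column $s$ and to the batches $t\ge s$. The first is at least a constant times $1/\omega$. The others equal $c_t/\sqrt{L-1}=o(1/\omega)$. The projected norms of these batch columns are $1-O(1/L)$, while $c_t/c_{t+1}\ge1+1/(2M)$ and $M=o(L)$. Thus core column $s$ and batch $s$ are strictly the best $L$ columns in both correlation and score, and they are selected.

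After $(K-M)+1+(M-1)=K$ iterations, core column $M$ has not been selected. Recovery fails, and Theorem 5.1 is proved. ∎

For $d\ge1$ the same run occurs for every larger $N$, including $N=n$. The last row of Table I therefore also gives the threshold of mOLS.

## VI. CONCLUSION AND FUTURE WORK

We have determined, asymptotically in $L$, the largest restricted isometry constant of order $LK+1$ or higher under which m²OLS recovers all $K$-sparse signals in $K$ iterations. To leading order, its distance from $1$ does not depend on $K$ and depends on $N$ through the function $\Lambda_{N-L}$. Theorem 4.2 attains this distance within an absolute factor by explicit conditions.

The exact threshold for fixed $L$ is not determined here, and for $L\le8$ our only improvement of (1) is Theorem 4.1. Exact thresholds at lower isometry orders, and with noisy measurements, are natural next questions.

## APPENDIX A: PROOF OF LEMMAS

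### A. Lemma 4.2

Put $Z_j=X_j+E_j/\alpha\le2E_j/\alpha$. We prove $\ell_j^2\le(H+2b_j)Z_j$ by downward induction. For $j=J$ it follows from $|R_J|\le2+2b_J$.

Assume the bound for some $j\ge2$. Write $H'=H+2b_{j-1}$, $Z=Z_{j-1}$, $E=E_{j-1}$ and $\Delta=\Delta_j$. Suppose, for a contradiction, that $\ell_{j-1}^2>H'Z$.

*If $m_j\ge2$,* then $H'\ge H+2b_j+m_j$. The Cauchy–Schwarz inequality gives
$$\ell_{j-1}\le\sqrt{m_j(X_{j-1}-X_j)}+\sqrt{(H+2b_j)Z_j}\le\sqrt{H'Z}.$$

*If $m_j=0$,* then $H'Z<\ell_j^2\le(H'+2)(Z-\Delta/\alpha)$. Hence $\Delta<2\alpha Z/(H'+2)$. By (3) and (4),
$$E<\sqrt{2\alpha}\,pZ+q\sqrt{2\alpha ZE/H}\le\big(\sqrt8P+2q/\sqrt H\big)E\le E.$$

*If $m_j=1$,* put $w=\sqrt{Z/H'}$. Concavity of the square root gives
$$\sqrt{H'Z}<\xi_j+\sqrt{H'(Z-\xi_j^2-\Delta/\alpha)}\le\xi_j+\sqrt{H'Z}-\frac{\xi_j^2+\Delta/\alpha}{2w}.$$
So $\xi_j^2+\Delta/\alpha<2w\xi_j$, which implies $\xi_j<2w$ and $\Delta<\alpha w^2$. By (3) and (4),
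$$E<\sqrt\alpha\,w\big(2w+p\sqrt{H'Z}+q\sqrt E\big)\le\Big(\frac4{H\sqrt\alpha}+2P+q\sqrt{\frac2H}\Big)E\le E.$$

Each case is a contradiction. ∎

### B. Lemma 5.1

We have $\sum z_l^2\le\omega^2$, so the case $d\le\omega$ is the Cauchy–Schwarz inequality. Otherwise write $d=(1+2u)\omega$ and put $\lambda=\frac12\sqrt\omega\,e^{-u}$. Define
$$a(s)=\frac{3s-2\lambda}{4s^2},\qquad b(s)=\frac{s^2(s-2\lambda)}4\qquad(s\ge2\lambda),$$
and $a(s)=1/(4\lambda)$, $b(s)=0$ for $s<2\lambda$. Both are nonnegative, $a$ is nonincreasing, and $b$ is nondecreasing. The convex function $z\mapsto a(s)z^2+b(s)z^{-2}$ is tangent to $z-\lambda$ at $z=\max(s,2\lambda)$. Hence
$$(z-\lambda)_+\le a(s)z^2+b(s)z^{-2}\qquad(s,z>0).$$

Let $F_i=\sum_{l\ge i}z_l^2$ and $G_i=1+\sum_{l\le i}z_l^{-2}$. Take $z=z_i$ and $s=\sqrt{F_i/\omega}$, which is at most $\sqrt{\omega/G_i}$ by hypothesis. Monotonicity gives
$$(z_i-\lambda)_+\le\int_{F_{i+1}}^{F_i}a\big(\sqrt{F/\omega}\big)\,dF+\int_{G_{i-1}}^{G_i}b\big(\sqrt{\omega/G}\big)\,dG.$$
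Summing over $i$ and changing variables,
$$\sum_i(z_i-\lambda)_+\le2\omega\int_0^{\sqrt\omega}\Big(s\,a(s)+\frac{b(s)}{s^3}\Big)ds=\omega\big(2\sqrt\omega-(3+2u)\lambda\big).$$
Here the integrand equals $s/(4\lambda)$ for $s<2\lambda$ and $1-\lambda/s$ otherwise. Adding $d\lambda$ gives the bound $2\omega(\sqrt\omega-\lambda)=\omega^{3/2}f(d/\omega)$. ∎

### C. Lemma 5.2

In both cases, Lemma 4.1 shows that an index not selected in step $j$ has absolute correlation at most $p\sqrt{\Delta_j}$. By (7), $p\ell_j\le p\ell_1<10$. So, if $j\le J$ and $m_j\le1$,
$$E_{j-1}\le\xi_j|\langle\phi,r_{j-1}\rangle|+10\sqrt{\Delta_j},\tag{17}$$
where $\phi$ is the correct column found in step $j$. The first term is absent if $m_j=0$.

*Removing exceptional steps.* Fix $\eta\in(0,1)$. Let $\tau$ be the first $j\in[1,J]$ with $E_j<\eta$, or $\tau=J$ if there is none. Call a step $j\le\tau$ *large* if $\Delta_j>\eta^4/100$. There are at most $C=100\eta^{-4}$ large steps.

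By (17), every step $j\le\tau$ with $m_j=0$ is large. Hence $b_\tau\le C$. Since $b_\tau\ge0$, also $\sum_{j\le\tau}(m_j-1)_+\le C$. Using (7) if $E_\tau<\eta$, and $|R_J|\le2+2C$ otherwise, we get
$$\ell_\tau^2\le48\eta\,\omega^3+O_\eta(\omega^2).\tag{18}$$

Call step $j$ *regular* if $3\le j\le\tau$, $m_j=1$, and the step is not large. The other steps up to $\tau$ find at most $3C+1$ entries of $x$. Each has magnitude at most $\sqrt{X_1}\le\sqrt2\,\omega$.

*A regular step.* Put $Y_j=1/E_j$ and $\rho_j=r_j/E_j$. Since $\langle r_i,r_j\rangle=E_{\max(i,j)}$, we have $\langle\rho_i,\rho_j\rangle=Y_{\min(i,j)}$. In particular,
$$\|2\rho_{j-1}-\rho_j-\rho_{j-2}\|^2=Y_j-Y_{j-2}.$$
Let $\phi$ be the correct column found in a regular step $j$. Then $\langle\phi,\rho_j\rangle=0$, and (17) gives $|\langle\phi,\rho_{j-1}\rangle|\ge(1-\eta)/\xi_j$. This column was not selected in step $j-1$, so
$$|\langle\phi,\rho_{j-2}\rangle|\le p\sqrt{\Delta_{j-1}}/E_{j-2}\le p\sqrt{Y_{j-1}-Y_{j-2}}.$$
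Since $\|\phi\|=1$, these facts imply
$$Y_j-Y_{j-2}\ge4\kappa\,\xi_j^{-2},\qquad\kappa=\Big(\frac{1-\eta}{1+p}\Big)^2.$$

*Summation.* The sum of $Y_i-Y_{i-2}$ over $3\le i\le j$ is at most $2(Y_j-Y_1)$. So, for regular $j$ and with sums restricted to regular steps,
$$Y_1+2\kappa\sum_{i\le j}\xi_i^{-2}\le Y_j,\qquad\sum_{i\ge j}\xi_i^2\le X_{j-1}\le\frac{2\omega^2E_j}{1-\eta}.$$
The numbers $\xi_j/\sqrt{2E_1}$, over regular $j$, therefore satisfy the hypothesis of Lemma 5.1 with $\omega'=\omega/\sqrt{\kappa(1-\eta)}\ge\omega$ in place of $\omega$. Together with (18), this gives
$$\|x_D\|_1\le\sqrt{2E_1}\,(\omega')^{3/2}f(|D|/\omega)+\sqrt{48\eta}\;\omega^{3/2}+O_\eta(\omega).$$
Let $\omega\to\infty$, so that $p\to0$, and then let $\eta\to0$. ∎
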